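\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{A Broyden method of optimal order for simple eigenvalues\\
of matrix-free nonlinear eigenproblems}
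\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a regular analytic $n\times n$ matrix function $M$ can be accessed
only through products $M(\lambda)v$. We determine how many products are needed,
asymptotically, to compute its simple eigenvalues. Arithmetic is exact and only
products are counted. Our method applies Broyden's least-change principle to the
matrix function itself. Given a bound on $M$ in a disc, it encloses all
eigenvalues in a smaller disc without a starting guess. If there are $p$ of
them, all simple, then accuracy $\eps$ takes at most
$(p+o(1))\log\log(1/\eps)/\log\tau_n$ products, where $\tau_n>1$ solves
$\tau^n=\tau^{n-1}+1$. We prove that no algorithm, even a randomized one with
unlimited memory, has a smaller leading term on a set of problems of positive
measure, for a Gaussian measure of full support. For multiple eigenvalues of any
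Jordan structure the method still needs only $O(\log\log(1/\eps))$ products.
For a simple eigenvalue and a sufficiently accurate initial model we also give
an error bound independent of $n$. For model errors with algebraically decaying
singular values, this bound is worst-case optimal among deterministic methods in
high dimension, up to a factor exponential in the number of products.
\end{abstract}

\section{Introduction}\label{sec:intro}
The nonlinear eigenvalue problem (NEP) asks for $\lambda\in\CC$ and $v\ne0$ with
\begin{equation}\label{eq:nep}
 M(\lambda)v=0,
\end{equation}
where the $n\times n$ matrix function $M$ is analytic in a disc and regular,
i.e., $\det M\not\equiv0$. This paper concerns the matrix-free case. The only
available operation is
\begin{equation}\label{eq:oracle}
 (\lambda,v)\longmapsto M(\lambda)v,
\end{equation}
and it dominates the cost. For instance, in the stability analysis of
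time-periodic delay equations, each product requires the integration of a
differential equation over one period \cite{Jarlebring}.

Most methods for \eqref{eq:nep} ask for more than \eqref{eq:oracle}; see the
survey \cite{GT}. Newton-type methods \cite{Neumaier,Kressner,Effenberger},
interpolatory subspace methods \cite{AMV}, and methods based on contour
integrals or rational approximation of the resolvent \cite{KLRSS,SN} use linear
solves or projected problems. Jarlebring \cite{Jarlebring} addressed the
matrix-free case by applying Broyden's method \cite{Broyden} to \eqref{eq:nep}
with a linear normalization. His iteration uses one product per step, and finds
several eigenvalues one after another by deflation. Its convergence theory is
local. At a simple eigenvalue the results of Gay \cite{Gay} and Mannel
\cite{Mannel1} give the R-order $2^{1/(2n)}$ as a lower bound. At a defective
double eigenvalue the convergence observed in \cite{Jarlebring} is linear, in
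agreement with \cite{DK,Mannel2}.

This leaves open how much can be achieved with \eqref{eq:oracle} at all. For
scalar equations, Brent, Winograd and Wolfe \cite{BWW} showed that the best order
per function value is two. For $n$ equations, the sequential secant method has
R-order at least the positive root of $t^{n+1}=t^n+1$, provided that the
iterates stay uniformly in general position \cite{OR}; see \cite{Brent} for
related efficiency comparisons. The recent order barriers
\cite{Colbrook,Castro} concern iterations without memory. We know of no lower
bound that determines the best order for \eqref{eq:nep} when $n>1$. A bound for
general systems would not supply one, because $M(\lambda)v$ is linear in $v$ and
an algorithm can exploit this.

We show that the optimal order per product is the root $\tau_n>1$ of
\begin{equation}\label{eq:tau}
 \tau^n=\tau^{n-1}+1.
\end{equation}
More precisely, computing $p$ simple eigenvalues to accuracy $\eps$ takes
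\begin{equation}\label{eq:main}
 \frac{p\,L(\eps)}{\log\tau_n}+O(\log L(\eps))\quad\text{products},
 \qquad L(\eps):=\log\log(1/\eps),
\end{equation}
for a fixed problem as $\eps\to0$, in the following sense. Given a bound on the
norm of $M$, the method of Section~\ref{sec:alg} encloses all eigenvalues in a
disc, and it does so within \eqref{eq:main} whenever they are simple
(Theorem~\ref{thm:global}). Conversely, every algorithm based on
\eqref{eq:oracle} needs \eqref{eq:main} for almost every problem with respect to
a Gaussian measure of full support (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:opt}). The factor $p$ shows that, to leading order, treating
several eigenvalues together saves nothing over treating them separately. We
have $\log\tau_n\sim(\log n)/n$, and some values are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $n=2$ & $n=3$ & $n=10$\\ \hline
Broyden's method, bound from \cite{Gay,Mannel1} & 1.189 & 1.122 & 1.035\\
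Secant method, in general position \cite{OR} & 1.466 & 1.380 & 1.184\\
Optimal order $\tau_n$ & 1.618 & 1.466 & 1.197
\end{tabular}
\end{center}

Theorem~\ref{thm:global} also covers multiple eigenvalues. For every Jordan
structure the count is $O(L(\eps))$, with an explicit leading constant which we
do not claim to be optimal. The method need not know the multiplicities.

The count \eqref{eq:main} describes runs with many more than $n$ products.
Section~\ref{sec:large} treats the opposite regime, for a simple eigenvalue and
a sufficiently accurate initial model. There the error is bounded in terms of
the singular values of the model error, independently of $n$. If these decay
like $i^{-a}$, the error after $k$ products is at most $C^k(k!)^{-a}$. For
$n>2k$, no deterministic algorithm can improve this worst-case bound except in
the value of $C$.

Several ingredients come from elsewhere. Our update is the projected update of
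Barnes \cite{Barnes} and Gay and Schnabel \cite{GS}, carried out in a Hardy
space. Quasi-Newton methods based on kernel models were proposed in \cite{HK},
and our selection rule resembles those used for level set estimation
\cite{Gotovos}. The product formula in Section~\ref{sec:structure} is classical
in tangential interpolation \cite{BGR}. The determinant estimate for the upper
bound follows an idea used in \cite{BP} and in the analysis of greedy
approximation \cite{DPW,WSH}. The random matrix function in
Section~\ref{sec:lower} was studied by Krishnapur \cite{Krishnapur}, and Gaussian
lower bounds for scalar zero finding appear in \cite{NRW}.

\section{Background and basic algorithm}\label{sec:alg}
Broyden's method changes an approximate Jacobian as little as possible, subject
to agreement with the latest function value. We instead keep an approximation of
the whole function $M$, and require agreement with all products computed so far.

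Let $\DD$ be the open unit disc. Let $\cH$ be the Hardy space of $n\times n$
functions $N(\lambda)=\sum_{i\ge0}N^{[i]}\lambda^i$ with
$\sum_i\|N^{[i]}\|_F^2<\infty$. We look for the eigenvalues of $M\in\cH$ in
\[
 \Omega=\{\lambda:|\lambda|\le R\},\qquad 0<R<1.
\]
Any problem that is analytic near a closed disc takes this form after a shift
and scaling of $\lambda$. For $N\in\cH$ and $x=(\lambda,v)\in\DD\times\CC^n$ put
\[
 \widehat N=\begin{bmatrix}N^{[0]}&N^{[1]}&\cdots\end{bmatrix},\qquad
 \phi(x)=\Phi(\lambda)v=(v,\lambda v,\lambda^2v,\dots)\in\ell^2(\CC^n).
\]
Then $N(\lambda)v=\widehat N\phi(x)$ and
$\|\Phi(\lambda)\|=(1-|\lambda|^2)^{-1/2}$. Unmarked norms are Euclidean norms or
the operator norms they induce. Parseval's identity gives
$\|\widehat N\|\le\sup_{\DD}\|N(\lambda)\|$.

Suppose that the products $r_j=M(\lambda_j)v_j$ have been computed at points
$x_j=(\lambda_j,v_j)$, $j=1,\dots,k$. Write $\phi_j=\phi(x_j)$, let $P_k$ be the
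orthogonal projector onto $\{\phi_1,\dots,\phi_k\}^\perp$, with $P_0=I$, and set
\begin{equation}\label{eq:dk}
 d_k(x)=\|P_k\phi(x)\|,\qquad \delta_k=d_{k-1}(x_k),\qquad
 q_k=P_{k-1}\phi_k/\delta_k .
\end{equation}
If $\delta_k=0$ we set $q_k=0$. In both cases $P_k=P_{k-1}-q_kq_k^H$.

Let $M_0\in\cH$ be a known initial model, for instance zero or a coarse
discretization, and let $E=M-M_0$. As long as $\delta_k>0$, we update it by the
rank-one formula
\begin{equation}\label{eq:update}
 \widehat M_k=\widehat M_{k-1}
 +\frac1{\delta_k}\bigl(r_k-M_{k-1}(\lambda_k)v_k\bigr)q_k^H .
\end{equation}
Induction shows that the added term is $\widehat Eq_kq_k^H$ and that
\begin{equation}\label{eq:error}
 \widehat M-\widehat M_k=\widehat EP_k,\qquad\text{hence}\qquad
 \|M(\lambda)v-M_k(\lambda)v\|\le\|\widehat E\|\,d_k(x).
\end{equation}
Thus $M_k$ reproduces $r_1,\dots,r_k$. Since
$(\widehat M_k-\widehat M_{k-1})P_k=0$, it is the function closest to $M_{k-1}$
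in $\cH$ that does so.

The next point is taken from the compact set
\begin{equation}\label{eq:Ak}
 \cA_k=\bigl\{x=(\lambda,v):\ \lambda\in\Omega,\ \|v\|=1,\
 \|M_k(\lambda)v\|\le\beta\,d_k(x)\bigr\},
\end{equation}
where $\beta\ge0$ is a parameter. For $\beta=0$ this is the set of normalized
eigenpairs of the model in $\Omega$. For $\beta\ge\|\widehat E\|$ it contains
all normalized eigenpairs of $M$ in $\Omega$, by \eqref{eq:error}. The method is
summarized in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Broyden's method in the Hardy space}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Model $M_0\in\cH$, parameter $\beta\ge0$, tolerance $\eps\ge0$
\FOR{$k=1,2,\dots$}
\STATE If $\cA_{k-1}$ is empty, return it and stop
\STATE Choose $x_k\in\cA_{k-1}$ that maximizes $d_{k-1}$
\STATE If $\delta_k\le\eps$, return $\cA_{k-1}$ and stop
\STATE Compute the product $r_k=M(\lambda_k)v_k$
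\STATE Compute $M_k$ from \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost model]
Only step~5 accesses $M$, and only this step is counted. Step~3 is a problem
about known functions. It is an eigenvalue problem for $M_{k-1}$ if $\beta=0$,
and a nonconvex optimization problem if $\beta>0$. We assume that it is solved
exactly, and make no claim about its arithmetic cost.
\end{remark}

\section{Structure of the iterates}\label{sec:structure}
\subsection{Deflation of the model error}
With $X=[v_1\ \cdots\ v_k]$ and $S=\diag(\lambda_1,\dots,\lambda_k)$, the pair
$(X,S)$ is an invariant pair of $M-M_k$. The matrix $[\phi_1\ \cdots\ \phi_k]$
consists of the blocks $X,XS,XS^2,\dots$ that define minimality in
\cite{Kressner,Effenberger}. Each product therefore deflates one eigenpair of
the model error. The corresponding factor is an $n\times n$ Blaschke--Potapov
product, defined by $\Theta_0=I$ and
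\begin{equation}\label{eq:Theta}
\begin{gathered}
 \Theta_k(\lambda)=\bigl(I-u_ku_k^H+b_k(\lambda)u_ku_k^H\bigr)\Theta_{k-1}(\lambda),\\
 b_k(\lambda)=\frac{\lambda-\lambda_k}{1-\bar\lambda_k\lambda},\qquad
 u_k=\frac{\Theta_{k-1}(\lambda_k)v_k}{\|\Theta_{k-1}(\lambda_k)v_k\|},
\end{gathered}
\end{equation}
with $u_k=0$ if the denominator vanishes. Note that $\|\Theta_k(\lambda)\|\le1$
in $\DD$. We include the short proof of the following standard identity.

\begin{lemma}[Product form]\label{lem:product}
For arbitrary points $x_1,\dots,x_k\in\DD\times\CC^n$,
\begin{equation}\label{eq:kernel}
 \phi(\mu,w)^HP_k\,\phi(\lambda,v)
 =\frac{w^H\Theta_k(\mu)^H\Theta_k(\lambda)v}{1-\bar\mu\lambda}.
\end{equation}
In particular, $d_k(\lambda,v)=\|\Theta_k(\lambda)v\|/\sqrt{1-|\lambda|^2}$.
\end{lemma}
\begin{proof}
For $k=0$ this is a geometric series. If it holds for $k-1$, then
\begin{equation}\label{eq:qphi}
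 q_k^H\phi(\lambda,v)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\bar\lambda_k\lambda}\,
 u_k^H\Theta_{k-1}(\lambda)v .
\end{equation}
The identity for $k$ now follows from $P_k=P_{k-1}-q_kq_k^H$ and
\[
 \frac{1-|\lambda_k|^2}{(1-\bar\mu\lambda_k)(1-\bar\lambda_k\lambda)}
 =\frac{1-\overline{b_k(\mu)}\,b_k(\lambda)}{1-\bar\mu\lambda}.\qedhere
\]
\end{proof}
By \eqref{eq:update} and \eqref{eq:qphi}, $M_k-M_0$ is rational. Both it and
$d_k$ are represented by $O(k)$ vectors of length $n$, so no infinite sequences
have to be stored.

\subsection{Volume inequalities}
We write $\vol(y_1,\dots,y_k)$ for the square root of the Gram determinant. It is
the product of the distances from each $y_j$ to the span of its predecessors.
Omitting predecessors can only increase these distances. Hence, for every finite
set $J$ of steps,
\begin{equation}\label{eq:subset}
 \prod_{j\in J}\delta_j\le\vol(\phi_j:j\in J).
\end{equation}
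The upper bound will come from comparing this with the next estimate.

\begin{lemma}[Volumes and approximating subspaces]\label{lem:vol}
Let $y_1,\dots,y_k$ be vectors and $\cN_0,\dots,\cN_{k-1}$ subspaces of a Hilbert
space, with $\dim\cN_i\le i$. Suppose that $\dist(y_j,\cN_i)\le C\xi_j^{w_i}$ for
all $i,j$, where $\xi_1\ge\dots\ge\xi_k>0$ and $w_0\le\dots\le w_{k-1}$. Then
\[
 \vol(y_1,\dots,y_k)\le k!\,C^k\prod_{i=0}^{k-1}\xi_{k-i}^{w_i}.
\]
\end{lemma}
\begin{proof}
We may assume that the $y_j$ are linearly independent. Choose unit vectors
$f_{k-1},\dots,f_0$ in their span, in this order, with $f_i$ orthogonal to
$\cN_i$ and to the vectors already chosen. Each choice imposes at most $k-1$
linear conditions, so it is possible. The volume equals $|\det(f_i^Hy_j)|$, and
$|f_i^Hy_j|\le C\xi_j^{w_i}$. By the rearrangement inequality, each of the $k!$
terms of the determinant has modulus at most $C^k\prod_i\xi_{k-i}^{w_i}$.
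\end{proof}

For the lower bound we need to know how much a single factor in
\eqref{eq:Theta} can achieve. For $T\in\CC^{n\times n}$, $v\in\CC^n$ and
$1\le i\le n$ define
\[
 V_i(T)=\max\vol(Tw_1,\dots,Tw_i),\qquad
 Q_i(T,v)=\max\vol(Tv,Tw_2,\dots,Tw_i),
\]
where the maxima are over unit vectors $w_j$. Thus $Q_1(T,v)=\|Tv\|$, and
$V_i(T)$ is the product of the $i$ largest singular values of $T$. Both
quantities are continuous.

\begin{lemma}[Effect of one factor]\label{lem:factor}
Let $\|T\|\le1$ and $B=I-uu^H+b\,uu^H$, where $\|u\|\in\{0,1\}$ and $|b|\le1$.
Let $a$ be a unit right singular vector for the largest singular value of $T$.
Then
\begin{align}
 Q_i(T,v)&\ge|a^Hv|\,V_i(T), &&1\le i\le n,\label{eq:f1}\\
 Q_i(BT,v)&\ge|b|\,Q_i(T,v), &&1\le i\le n,\label{eq:f2}\\
 Q_{i+1}(T,v)&\le\|Tv\|\,V_i(BT)+i\,Q_i(BT,v), &&1\le i<n.\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:f1}, let $w_2,\dots,w_i$ be the next $i-1$ right singular vectors.
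Inequality \eqref{eq:f2} holds because the product of the $i$ smallest singular
values of $B$ is at least $|b|$.

For \eqref{eq:f3}, let $y_0=Tv$ and $y_j=Tw_j$, $j=1,\dots,i$, be linearly
independent, with $\|w_j\|=1$. Their span has an orthonormal basis
$f_0,\dots,f_i$ in which $f_1,\dots,f_i$ are orthogonal to $u$. Then
$f_l^Hy_j=f_l^HBy_j$ for $l\ge1$. Expanding $\det(f_l^Hy_j)$ along the row $l=0$
gives
\[
 \vol(y_0,\dots,y_i)\le\sum_{j=0}^i\|y_j\|\,\vol(By_l:l\ne j).
\]
The term $j=0$ is at most $\|Tv\|V_i(BT)$, and each other term is at most
$Q_i(BT,v)$.
\end{proof}

\section{Convergence theory}\label{sec:conv}
We describe the Jordan structure by the local Smith form; see, e.g., \cite{GT}.
Near an eigenvalue $\lambda_*$ of a regular analytic $M$ one has
\begin{equation}\label{eq:smith}
 M(\lambda)=U_1(\lambda)D(\lambda)U_2(\lambda),\qquad
 D(\lambda)=\diag(z^{\nu_1},\dots,z^{\nu_n}),\qquad z=\lambda-\lambda_*,
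\end{equation}
where $U_1,U_2$ are analytic and invertible and the $\nu_i\ge0$ are integers. The
algebraic multiplicity is $\alpha=\sum_i\nu_i$, and the longest Jordan chain has
length $m=\max_i\nu_i$. Let $t(\lambda_*)$ be the unique root $t>1$ of
\begin{equation}\label{eq:t}
 m\,(t^\alpha-1)(t^n-1)=1 .
\end{equation}
For a simple eigenvalue, $\alpha=m=1$ and \eqref{eq:t} reduces to
\eqref{eq:tau}, so that $t(\lambda_*)=\tau_n$.

\begin{theorem}[Global convergence and order]\label{thm:global}
Let $M,M_0\in\cH$, with $M$ regular, and let $\beta>0$ satisfy
$\beta\ge\|\widehat E\|$. Let $\mu_1,\dots,\mu_p$ be the distinct eigenvalues of
$M$ in $\Omega$. For every $\eps>0$, Algorithm~\ref{alg:main} terminates, and the
following holds.
\begin{itemize}
\item[(i)] The returned set contains every normalized eigenpair with eigenvalue
in $\Omega$, and each of its elements satisfies $\|M(\lambda)v\|\le2\beta\eps$.
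For small $\eps$, each returned $\lambda$ is within $O(\eps^{1/m_i})$ of some
$\mu_i$, where $m_i$ is the length of the longest Jordan chain of $\mu_i$.
\item[(ii)] As $\eps\to0$, the number of products is at most
\[
 \sum_{i=1}^p\frac{L(\eps)}{\log t(\mu_i)}+O(\log L(\eps)).
\]
\end{itemize}
The implied constants depend only on $M$, $\beta$ and $R$.
\end{theorem}
\begin{proof}
By \eqref{eq:error} and \eqref{eq:Ak}, $\cA_k$ contains the normalized eigenpairs
in $\Omega$, and $\|M(\lambda)v\|\le2\beta d_k(x)$ on $\cA_k$. This gives the
first sentence of (i). It also shows that every step $j$ at which a product is
computed satisfies
\begin{equation}\label{eq:rj}
 \delta_j>\eps,\qquad\|r_j\|\le2\beta\delta_j .
\end{equation}
From now on we consider only such steps.

\emph{Steps with large $\delta_j$.} The $\phi_j$ lie in the compact set
$\{\phi(\lambda,v):\lambda\in\Omega,\ \|v\|=1\}$, and
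$\|\phi_j-\phi_i\|\ge\delta_j$ for $i<j$. For each $\delta>0$, the number of
steps with $\delta_j\ge\delta$ is therefore bounded in terms of $\delta$, $n$ and
$R$. In particular, the algorithm terminates.

\emph{Local structure.} Fix an eigenvalue $\lambda_*\in\Omega$ and let
$t=t(\lambda_*)$. Choose $0<\rho<1-R$ such that \eqref{eq:smith} holds in a
neighborhood of $|z|\le\rho$. On this disc there is $c>0$ with
\begin{equation}\label{eq:growth}
 \|M(\lambda)v\|\ge c\,|z|^m\qquad\text{for }\|v\|=1.
\end{equation}
The smallest singular value of $M(\lambda)$ is bounded away from zero on $\Omega$
outside any neighborhood of the eigenvalues. Together with \eqref{eq:growth},
this completes the proof of (i).

Split column $i$ of $\Phi U_2^{-1}$ into its Taylor polynomial of degree less
than $\nu_i$ and a multiple of $z^{\nu_i}$. This gives $\Phi U_2^{-1}=Y+HD$,
where $H$ is analytic and the columns of $Y(\lambda)$ lie in a fixed subspace
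$\cN$ of dimension at most $\alpha$. With $W=HU_1^{-1}$ we obtain
\begin{equation}\label{eq:split}
 \phi(\lambda,v)-W(\lambda)M(\lambda)v\in\cN,\qquad
 W(\lambda)=\sum_{b\ge0}W_bz^b,\qquad\|W_b\|\le C_1\rho^{-b}.
\end{equation}
For $i<\alpha$ let $\cN_i=\{0\}$ and $w_i=0$. For $i\ge\alpha$ let
\[
 \cN_i=\cN+\sum_{b<a}\operatorname{range}W_b,\qquad w_i=1+\frac am,\qquad
 \text{where }a=\Bigl\lfloor\frac{i-\alpha}n\Bigr\rfloor .
\]
Then $\dim\cN_i\le i$. Consider a step with $|z_j|\le\rho/2$, where
$z_j=\lambda_j-\lambda_*$. For $i\ge\alpha$, \eqref{eq:split} gives
\[
 \dist(\phi_j,\cN_i)\le2C_1(|z_j|/\rho)^a\|r_j\|.
\]
By \eqref{eq:rj} and \eqref{eq:growth} there is a constant $K\ge1$ such that
$\xi_j:=K\delta_j$ satisfies $\|r_j\|\le\xi_j$ and $|z_j|/\rho\le\xi_j^{1/m}$.
Since the $\phi_j$ are bounded, we conclude that
\begin{equation}\label{eq:approx}
 \dist(\phi_j,\cN_i)\le C_2\,\xi_j^{w_i}\qquad\text{for all }i\ge0.
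\end{equation}

\emph{Counting the steps near $\lambda_*$.} Let $N$ be the number of steps with
$|z_j|\le\rho/2$ and $\xi_j\le e^{-L_0}$, where $L_0$ is fixed below. Sort their
values of $-\log\xi_j$ as $L_0\le\ell_1\le\dots\le\ell_N$, and put
$S_k=\ell_1+\dots+\ell_k$. Apply \eqref{eq:subset}, \eqref{eq:approx} and
Lemma~\ref{lem:vol} to the steps that give $\ell_1,\dots,\ell_k$. After taking
logarithms we have, for $k\le N$,
\begin{equation}\label{eq:renewal}
 S_k\ge\sum_{i=0}^{k-1}w_i\ell_{k-i}-k\log(KC_2k)
 =\sum_{h=1}^{k-1}c_hS_{k-h}-k\log(KC_2k),
\end{equation}
where $c_h=w_h-w_{h-1}$. Thus $c_\alpha=1$, $c_{\alpha+an}=1/m$ for $a\ge1$, and
all other $c_h$ vanish. Equation \eqref{eq:t} says exactly that
$\sum_hc_ht^{-h}=1$.

We claim that $S_k\ge t^k+k$ for $1\le k\le N$. If this holds for all indices
below $k$, then \eqref{eq:renewal} yields
\[
 S_k\ge t^k-\sum_{h\ge k}c_ht^{k-h}+\sum_{h<k}c_h(k-h)-k\log(KC_2k).
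\]
The first sum is at most $t/(t-1)$, and the second is asymptotic to
$k^2/(2mn)$. The induction step therefore works for all $k>k_0$, where $k_0$
does not depend on $L_0$. The choice $L_0=t^{k_0}+1$ covers $k\le k_0$ and proves
the claim.

By \eqref{eq:rj}, $\ell_j\le\log(1/\eps)$. Hence $t^N\le N\log(1/\eps)$ if
$N\ge1$, and so $N\le L(\eps)/\log t+O(\log L(\eps))$.

Finally, consider a step that is not counted in this way for any $\mu_i$. Either
$\xi_j>e^{-L_0}$ for the constants of some eigenvalue, or $\lambda_j$ lies
outside fixed neighborhoods of all the $\mu_i$. In the latter case $\|r_j\|$ is
bounded away from zero. In both cases $\delta_j$ is bounded away from zero, so
there are $O(1)$ such steps. This proves (ii).
\end{proof}

No general position assumption on the iterates is needed. By \eqref{eq:rj}, a
point whose vector $\phi_j$ nearly depends on the earlier ones already has a
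small residual.

\begin{example}[Double eigenvalue]
For a defective double eigenvalue, $\alpha=m=2$. If $n=3$, then \eqref{eq:t}
gives $t\approx1.24$. Each doubling of the number of correct digits thus adds
fewer than four products to the leading term for this eigenvalue. With linear
convergence, as observed for Broyden's method in \cite{Jarlebring}, it doubles
the number of products.
\end{example}

\section{A lower bound for all algorithms}\label{sec:lower}
\subsection{Algorithms and random problems}
An \emph{algorithm} chooses each point $x_k\in\DD\times\CC^n$ as a Borel function
of $r_1,\dots,r_{k-1}$ and of a random seed that is independent of $M$. After $k$
products it reports, in the same way, a list $\Lambda_k$ of at most $k$
approximate eigenvalues. There is no restriction on memory or arithmetic, and
the points need not be close to eigenpairs. The objects $P_k,d_k,q_k,\Theta_k$
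depend only on the points, so they are defined for every algorithm.

We test algorithms on the random function
\begin{equation}\label{eq:G}
 G(\lambda)=\sum_{i\ge0}G_i\lambda^i,
\end{equation}
where all entries of the $G_i\in\CC^{n\times n}$ are independent standard complex
Gaussian variables. Almost surely $G$ is analytic in $\DD$.

Let $M$ have the law of $G$, write $F(x)=M(\lambda)v$, and let $\cF_k$ be the
$\sigma$-algebra generated by the seed and $r_1,\dots,r_k$. It is essential that
not only $\Lambda_k$ but also $x_{k+1}$ and $\Theta_{k+1}$ are
$\cF_k$-measurable. The components of $F$ are independent centered complex
Gaussian processes with covariance $\phi(x')^H\phi(x)$. We condition on one
product at a time. Since $x_j$ is fixed given $\cF_{j-1}$, the usual formulas for
Gaussian conditioning give
\begin{equation}\label{eq:mean}
 F_k(x):=\EE[F(x)\mid\cF_k]=\sum_{j=1}^kg_j\,q_j^H\phi(x).
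\end{equation}
Here $g_j=(r_j-F_{j-1}(x_j))/\delta_j$ is a standard Gaussian vector given
$\cF_{j-1}$, except that $g_j=0$ if $\delta_j=0$. Given $\cF_k$, the components
of $F-F_k$ are independent centered Gaussian processes with covariance
$\phi(x')^HP_k\phi(x)$. By Lemma~\ref{lem:product},
\begin{equation}\label{eq:law}
 F-F_k\quad\text{has the conditional law of}\quad
 (\lambda,v)\mapsto G(\lambda)\Theta_k(\lambda)v,
\end{equation}
with $G$ independent of $\cF_k$. In particular, $F(x)$ has conditional covariance
matrix $d_k(x)^2I$.

\subsection{Position of the eigenpairs}
After $k$ products, an eigenpair $x$ is uncertain on the scale $d_k(x)$. The next
lemma shows that it is unlikely to lie much closer than this to certain thin
sets determined by the algorithm. The loss $e^{-k^3}$ is harmless, since the
errors that we want to bound are doubly exponential.

\begin{lemma}[General position]\label{lem:generic}
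For every $\zeta>0$ there is $c=c(n,R,\zeta)\in(0,1]$ such that, with
$\eta_k=ce^{-k^3}$, the following holds for every algorithm with probability at
least $1-\zeta$. Every eigenpair $x=(\lambda,v)$ with $\lambda\in\Omega$, scaled
so that an entry of $v$ of largest modulus equals one, satisfies for all $k\ge0$
\begin{align}
 \dist(\lambda,\Lambda_k\cup\{\lambda_{k+1}\})&\ge\eta_kd_k(x),\label{eq:g1}\\
 Q_i(\Theta_{k+1}(\lambda),v)&\ge\eta_kd_k(x)\,V_i(\Theta_{k+1}(\lambda)),
 \qquad1\le i<n.\label{eq:g2}
\end{align}
\end{lemma}
\begin{proof}
By a union bound over the $n$ entries it suffices to treat $v=(1,y)$. We identify
$x$ with $(\lambda,y)\in\CC^n$, and use the convex open sets
\[
 U=\{|\lambda|<\tfrac{1+R}2,\ \|y\|_\infty<2\},\qquad
 U'=\{|\lambda|<\tfrac{2+R}3,\ \|y\|_\infty<3\}.
\]
Lebesgue measure is denoted by $|\cdot|$, and $\omega_n$ is the measure of the
unit ball in $\CC^n$. Constants $C$ depend only on $n$ and $R$. Let $C_0\ge1$
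bound both $\|\phi\|$ and the Lipschitz constant of $\phi$ on $U'$. The same
bounds then hold for every $d_k$. We take $c\le1/(2C_0)$.

\emph{Step 1: a priori bounds.} For $K\ge1$ put $K_k=K(k+1)$. Let
$\mathcal E_K$ be the event that, on $U'$, the map $F$ is $K$-Lipschitz and
\[
 F_k\text{ is $K_k$-Lipschitz},\qquad\|F-F_k\|\le K_kd_k\qquad
 \text{for all }k\ge0.
\]
Then $\PP(\mathcal E_K)\to1$ as $K\to\infty$, uniformly over all algorithms.
Indeed, the Lipschitz constant of $F$ is finite and does not depend on the
algorithm. By \eqref{eq:mean}, the condition on the $F_k$ holds if
$\|g_j\|^2\le K^2j/C_0^2$ for all $j$, and this fails with probability at most
$nC_0^2/K^2$. For the last condition, let $\Gamma$ be the supremum of
$\|G(\lambda)\|$ over $|\lambda|\le(2+R)/3$, which has finite mean. By
\eqref{eq:law} and $\|\Theta_k(\lambda)v\|\le d_k(x)$, this condition fails with
probability at most $\sum_k\PP(\Gamma>K_k)\le\EE\Gamma/K$.

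\emph{Step 2: the exceptional set is thin.} Call $x\in U$ \emph{$k$-bad} if
\eqref{eq:g1} or \eqref{eq:g2} fails at $x$. The $k$-bad points form an open set,
determined by $\cF_k$, on which $d_k>0$. We claim that for all $x'\in\CC^n$ and
$h>0$,
\begin{equation}\label{eq:thin}
 \bigl|\{x\text{ $k$-bad}:\ \|x-x'\|\le h,\ d_k(x)\le h\}\bigr|
 \le C(k+1)\eta_k^2h^{2n}.
\end{equation}
If \eqref{eq:g1} fails at such a point, then $\lambda$ lies in one of $k+1$ discs
of radius $\eta_kh$. These points obey the stated bound. Next fix $\lambda$, and
let $a=(a_1,\tilde a)$ be a leading unit right singular vector of
$\Theta_{k+1}(\lambda)$. If \eqref{eq:g2} fails, then \eqref{eq:f1} gives
\[
 |\bar a_1+\tilde a^Hy|<\eta_kd_k(x)\le\min(\eta_kh,\tfrac12).
\]
Since $\|y\|<2\sqrt n$, this forces $\|\tilde a\|>1/(8\sqrt n)$. So $y$ lies
within $C\eta_kh$ of a complex hyperplane that depends only on $\lambda$.
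Fubini's theorem gives \eqref{eq:thin}.

\emph{Step 3: the probability of a bad eigenpair.} Let $Z_k$ be the open set of
$k$-bad points with $\|F_k(x)\|<2K_kd_k(x)$, except that $Z_k$ is empty if $F_k$
is not $K_k$-Lipschitz on $U'$. This set is determined by $\cF_k$. Let
$\mathcal B_k$ be the event that $\mathcal E_K$ occurs and $F$ has a $k$-bad
zero. Such a zero lies in $Z_k$. Since $F$ is $K$-Lipschitz, on $\mathcal B_k$ we
have
\[
 |\{x\in Z_k:\|F(x)\|\le s\}|\ge\omega_n(s/K)^{2n}
 \qquad\text{for all small }s>0.
\]
On the other hand,
$\PP(\|F(x)\|\le s\mid\cF_k)\le\omega_ns^{2n}d_k(x)^{-2n}$. Fatou's lemma, as
$s\to0$, and Fubini's theorem give the Kac--Rice type bound
\begin{equation}\label{eq:rice}
 \PP(\mathcal B_k)\le K^{2n}\,\EE\int_{Z_k}d_k(x)^{-2n}\,dx .
\end{equation}

\emph{Step 4: averaging.} Where $d_k(x)>0$, let
\[
 f_k(x)=\pi^{-n}d_k(x)^{-2n}\exp\bigl(-\|F_k(x)\|^2/d_k(x)^2\bigr)
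\]
be the conditional density of $F(x)$ at zero, and put $f_k(x)=0$ elsewhere.
Fatou's lemma, applied to $\PP(\|F(x)\|\le s\mid\cF_k)/(\omega_ns^{2n})$, shows
that $\EE f_k(x)\le f_0(x)\le1$.

Choose $c_1\in(0,1/(2C_0)]$ with $c_1C_0\le\dist(U,\partial U')$. If $x\in Z_k$
and $\|x'-x\|<c_1d_k(x)$, then $x'\in U'$ and
\[
 \tfrac12d_k(x)\le d_k(x')\le\tfrac32d_k(x),\qquad
 \|F_k(x')\|\le3K_kd_k(x)\le6K_kd_k(x').
\]
Therefore $d_k(x)^{-4n}\le Ce^{36K_k^2}f_k(x')\,d_k(x')^{-2n}$. We average over
$x'$, exchange the integrals, and use \eqref{eq:thin} with $h=2d_k(x')$:
\begin{align*}
 \int_{Z_k}d_k(x)^{-2n}\,dx
 &=\frac1{\omega_nc_1^{2n}}\int_{Z_k}\int_{\|x'-x\|<c_1d_k(x)}
   d_k(x)^{-4n}\,dx'\,dx\\
 &\le C(k+1)\eta_k^2\,e^{36K_k^2}\int_{U'}f_k(x')\,dx'.
\end{align*}
Together with \eqref{eq:rice} this gives
\[
 \sum_{k\ge0}\PP(\mathcal B_k)
 \le Cc^2K^{2n}\sum_{k\ge0}(k+1)\,e^{36K^2(k+1)^2-2k^3}.
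\]
The series converges. Choose first $K$ such that $\mathcal E_K$ fails with
probability at most $\zeta/(2n)$, and then $c$ such that the right-hand side is
at most $\zeta/(2n)$.
\end{proof}

\subsection{The optimal order}
An algorithm may spend products on directions far from the eigenvector and
benefit from them later. We therefore follow all $n$ volumes $Q_1,\dots,Q_n$,
although only the first measures the current uncertainty.

\begin{theorem}[Order barrier]\label{thm:lower}
Let $M$ have the law of \eqref{eq:G}. For $\zeta>0$ and $0<\rho\le1$ there is
$C=C(n,R,\zeta,\rho)$ such that the following holds for every algorithm with
probability at least $1-\zeta$. For every eigenvalue $\lambda_*\in\Omega$ and
every $k\ge1$,
\[
 \dist(\lambda_*,\Lambda_k)\ge\exp\bigl(-Ck^4\tau_n^{N_k}\bigr),\qquad
 N_k=\#\{j\le k:|\lambda_j-\lambda_*|<\rho\}.
\]
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:generic}, with $x_*=(\lambda_*,v_*)$
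scaled as there, so that $\|v_*\|\ge1$. Write $T_k=\Theta_k(\lambda_*)$ and
$Q_i(k)=Q_i(T_k,v_*)$. Since $\|T_kv_*\|\le d_k(x_*)$, inequalities
\eqref{eq:f3} and \eqref{eq:g2} give
\begin{equation}\label{eq:shift}
 Q_{i+1}(k)\le\Bigl(\frac1{\eta_k}+i\Bigr)Q_i(k+1)
 \le\frac n{\eta_k}\,Q_i(k+1),\qquad1\le i<n.
\end{equation}
Since $|b_{k+1}(\lambda_*)|\ge|\lambda_*-\lambda_{k+1}|/2$, inequalities
\eqref{eq:f2} and \eqref{eq:g1} give
\begin{equation}\label{eq:det}
 Q_n(k+1)\ge\tfrac12\eta_k\,Q_1(k)\,Q_n(k).
\end{equation}
Put $a_i(k)=-\log(Q_i(k)/\|v_*\|)\ge0$ and $h_k=\log(2n/\eta_k)$. Then
$a_i(0)=0$, and \eqref{eq:shift} and \eqref{eq:det} imply
\[
 a_i(k+1)\le a_{i+1}(k)+h_k\quad(i<n),\qquad
 a_n(k+1)\le a_n(k)+a_1(k)+h_k .
\]
Let $A(k)=\max_i\tau_n^{1-i}a_i(k)$. Because $\tau_n^{n-1}+1=\tau_n^n$, both
inequalities give $a_i(k+1)\le\tau_n^iA(k)+h_k$. Hence
\[
 A(k+1)\le\tau_nA(k)+h_k .
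\]
If $|\lambda_{k+1}-\lambda_*|\ge\rho$, we use instead the bound
$A(k+1)\le A(k)+\log(2/\rho)$, which follows from \eqref{eq:f2}. As $A(0)=0$ and
$h_k=k^3+\log(2n/c)$, we obtain
\[
 A(k)\le\tau_n^{N_k}\sum_{j<k}\bigl(h_j+\log(2/\rho)\bigr)
 \le C'k^4\tau_n^{N_k}.
\]
Finally, \eqref{eq:g1} gives
$\dist(\lambda_*,\Lambda_k)\ge\eta_kQ_1(k)\ge\eta_ke^{-A(k)}$.
\end{proof}

The constant $C$ does not depend on the algorithm, so the theorem also covers
algorithms tailored to a prescribed tolerance.

To compare with Theorem~\ref{thm:global}, fix $0<\gamma<1$ and let $\PP_\gamma$
be the law of $M(\lambda)=G(\gamma\lambda)$. This is a Gaussian measure on $\cH$
with injective covariance, so it gives positive mass to every ball. The next
result therefore remains meaningful when an arbitrarily accurate initial model is
known.

\begin{corollary}[Optimality]\label{cor:opt}
Fix an algorithm. For $\PP_\gamma$-almost every $M$ and almost every seed, all
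eigenvalues of $M$ are simple, and the following holds. If $\mu_1,\dots,\mu_p$
are distinct eigenvalues in $\Omega$, $p\ge1$, and
$\dist(\mu_i,\Lambda_k)\le\eps$ for all $i$, then
\[
 k\ge\frac{p\,L(\eps)}{\log\tau_n}-O(\log L(\eps))\qquad\text{as }\eps\to0.
\]
If these are all the eigenvalues in $\Omega$, then Algorithm~\ref{alg:main}, with
$\beta$ as in Theorem~\ref{thm:global}, encloses them to accuracy $\eps$ using at
most $pL(\eps)/\log\tau_n+O(\log L(\eps))$ products.
\end{corollary}
\begin{proof}
In the chart $v=(1,y)$ we have $F(x)=G_0e_1+\widetilde F(x)$, where the Gaussian
vector $G_0e_1$ is independent of $\widetilde F$. By Sard's theorem, zero is
almost surely a regular value of $F$. At every eigenpair in this chart the matrix
$[M'(\lambda)v\ \ M(\lambda)e_2\ \cdots\ M(\lambda)e_n]$ is then nonsingular.
Hence $M(\lambda)$ has rank $n-1$ and $M'(\lambda)v$ is outside its range, so the
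eigenvalue is simple. The other charts are treated in the same way.

After rescaling by $\gamma$, an algorithm for $M$ is an algorithm for $G$. Let
$\zeta$ and $\rho$ run through sequences tending to zero. Then almost surely the
bound of Theorem~\ref{thm:lower} holds for arbitrarily small $\rho$, each with a
finite constant. Take $\rho$ so small that the discs around the $p$ eigenvalues
are disjoint. For every $k\ge1$ one of them has $N_k\le k/p$, and therefore
$\log(1/\eps)\le Ck^4\tau_n^{k/p}$. Taking logarithms gives the lower bound.

The upper bound is Theorem~\ref{thm:global}, applied with a tolerance
proportional to $\eps$.
\end{proof}

\section{Large-scale problems}\label{sec:large}
For a discretized partial differential equation one can afford far fewer than
$n$ products, and bounds must be independent of $n$. For Broyden's method,
superlinear convergence in Hilbert space was studied in \cite{Griewank}, and
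explicit rates are given in \cite{LYZ}. For linear equations, Moret \cite{Moret}
bounded the GMRES residual by a product of singular values, using a determinant
identity. An identity of the same kind holds for Algorithm~\ref{alg:main} with
$\beta=0$, although the problem is nonlinear.

Let $s_1\ge s_2\ge\dots>0$ be upper bounds for the singular values
$\sigma_i(\widehat E)$, and put $\omega=(1-R^2)^{-1/2}$.

\begin{theorem}[Dimension-independent rate]\label{thm:large}
Let $M,M_0\in\cH$. Suppose that $M$ has exactly one eigenvalue $\lambda_*$ in
$\Omega$, that it is simple, and that $|\lambda_*|\le R/2$. Suppose further that
$\kappa$ satisfies
\[
 \omega\max_{|\lambda|=R}\|M(\lambda)^{-1}\|\le\kappa\le\frac1{2s_1}.
\]
Then Algorithm~\ref{alg:main} with $\beta=\eps=0$ stops only at an exact
eigenpair. As long as it runs, its approximation after $k+l$ products satisfies
\begin{equation}\label{eq:large}
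 |\lambda_{k+l+1}-\lambda_*|\le2^{1-l}\prod_{i=1}^k\bigl(\kappa s_i+2^{2-l}\bigr),
 \qquad k,l\ge0.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:error}, $\|M^{-1}(M-M_k)\|\le\kappa s_1\le\frac12$ on
$\partial\Omega$. The argument principle, applied along the segment from $M$ to
$M_k$, shows that $M_k$ has exactly one eigenvalue in $\Omega$. So $\cA_k$ is
never empty. If $\delta_k=0$, then $x_k$ is an eigenpair of $M$ by
\eqref{eq:error}.

Let $x_*=(\lambda_*,v_*)$ be a normalized eigenpair, let $\phi_*=\phi(x_*)$, and
let $\Pi$ be the orthogonal projector onto $\phi_*^\perp$. The function $M^{-1}$
has a simple pole at $\lambda_*$, and the range of its residue is spanned by
$v_*$. Hence $W=\Pi\Phi M^{-1}$ is analytic on $\Omega$, and $\Pi\Phi=WM$. With
$z=\lambda-\lambda_*$, we apply the maximum principle to $W$, to
$(W-W(\lambda_*))/z$ and to $zM^{-1}$. For $\lambda\in\Omega$ and $\|v\|=1$ this
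gives
\begin{equation}\label{eq:max}
 \|W(\lambda)\|\le\kappa,\qquad
 \|W(\lambda)-W(\lambda_*)\|\le\frac{4\kappa}R|z|,\qquad
 |z|\le\frac{3R\kappa}{2\omega}\|M(\lambda)v\| .
\end{equation}

Put $\theta_k=d_k(x_*)/\|\phi_*\|$ and $r=M(\lambda_{k+1})v_{k+1}$. The vector
$\phi_{k+1}$ is the sum of $W(\lambda_{k+1})r$ and a multiple of $\phi_*$ of norm
at most $\omega$. Therefore
$\|r\|\le s_1\delta_{k+1}\le s_1(\omega\theta_k+\kappa\|r\|)$, so that
$\|r\|\le2\omega s_1\theta_k$. By \eqref{eq:max},
\begin{equation}\label{eq:theta}
 |\lambda_{k+1}-\lambda_*|\le\tfrac32R\,\theta_k .
\end{equation}

Since $\beta=0$, we have $r_j=\delta_j\widehat Eq_j$. Thus
$\Pi\phi_j=\delta_jy_j$, where $y_j=W(\lambda_j)\widehat Eq_j$. Compute
$\vol(\phi_*,\phi_1,\dots,\phi_k)$ once with $\phi_*$ last and once with $\phi_*$
first. After cancelling $\delta_1\cdots\delta_k$ we obtain the identity
\[
 \theta_k=\vol(y_1,\dots,y_k).
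\]
As $\|y_j\|\le\frac12$, it follows that $\theta_j\le\theta_{j-1}/2$ and
$\theta_l\le2^{-l}$. By \eqref{eq:max} and \eqref{eq:theta},
\[
 \|y_j-W(\lambda_*)\widehat Eq_j\|\le6\kappa s_1\theta_{j-1}\le3\theta_{j-1}.
\]
So $[y_{l+1}\ \cdots\ y_{l+k}]$ differs from
$W(\lambda_*)\widehat E\,[q_{l+1}\ \cdots\ q_{l+k}]$ by at most
$\sqrt{12}\,\theta_l\le2^{2-l}$ in norm. The $q_j$ are orthonormal, so the $i$th
singular value of $[y_{l+1}\ \cdots\ y_{l+k}]$ is at most $\kappa s_i+2^{2-l}$.
Now \eqref{eq:large} follows from \eqref{eq:theta} and
$\theta_{l+k}\le\theta_l\vol(y_{l+1},\dots,y_{l+k})$.
\end{proof}

The product of singular values cannot be avoided, even for linear problems. The
proof uses a resisting oracle in the manner of Nemirovsky \cite{Nemirovsky}.

\begin{theorem}[Lower bound in high dimension]\label{thm:largelower}
Let $M_0(\lambda)=\diag(\lambda,1,\dots,1)$, $R=\frac12$, $s_1\le\frac1{10}$ and
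$n>2k$. Every problem $M=M_0+E$ with constant $E$ and $\sigma_i(E)\le s_i$
satisfies the assumptions of Theorem~\ref{thm:large} with $\kappa=3$. Every
deterministic algorithm that returns one approximation after $k$ products has,
on some such problem, an eigenvalue error of at least
$\prod_{i=1}^{k+1}(s_i/2)$.
\end{theorem}
\begin{proof}
The polynomial $\det M$ has degree one, and its root has modulus at most $s_1$.
On $\partial\Omega$ we have $\omega\|M^{-1}\|\le\frac52\omega<3$. This proves the
first claim.

We construct $E$ while the algorithm runs. When it asks for $(\lambda_j,v_j)$,
choose $f_j$ such that $f_1,\dots,f_j$ are orthonormal and their span contains
$v_j$. Then choose a unit vector $g_j$ orthogonal to
$e_1,f_1,\dots,f_j,g_1,\dots,g_{j-1}$, and answer according to $Ef_j=s_jg_j$.

After $k$ steps let $A=I+\sum_{j\le k}s_jg_jf_j^H$ and $y=A^{-1}e_1$. Since
$e_1^HA=e_1^H$, we have $e_1^Hy=1$. The distance $d$ from $y$ to the span of the
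$f_j$ satisfies
\[
 d=\vol(y,f_1,\dots,f_k)
 \ge\frac{\vol(e_1,f_1+s_1g_1,\dots,f_k+s_kg_k)}{\|A\|^{k+1}}
 \ge2^{-k-1}\prod_{j=1}^ks_j,
\]
because $g_j$ is orthogonal to $f_j$ and to all vectors preceding $f_j+s_jg_j$ in
the list. Let $f$ be the unit vector orthogonal to the $f_j$ with $f^Hy=d$. The
two matrices $E_\pm=A-I\pm s_{k+1}e_1f^H$ agree with all answers, and their
nonzero singular values are $s_1,\dots,s_{k+1}$. Moreover,
\[
 (M_0(\lambda)+E_\pm)y=(\lambda\pm s_{k+1}d)\,e_1 .
\]
The two eigenvalues are $\mp s_{k+1}d$, so the error is at least $s_{k+1}d$ for
one of them.
\end{proof}

\begin{example}[Algebraic decay]
Let $s_i=s_1i^{-a}$ with $a>0$, and let $k$ be the total number of products.
Take $l=\lceil\log_2(4/(\kappa s_k))\rceil=O(\log k)$. For $k\ge l$,
\eqref{eq:large} bounds the error by
\[
 2\prod_{i\le k-l}(2\kappa s_i)\le2k^{al}(k!)^{-a}\le C^k(k!)^{-a},
\]
where $C$ depends only on $a$ and $\kappa s_1$. Enlarging $C$ covers the finitely
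many $k\ge1$ with $k<l$. On the class of Theorem~\ref{thm:largelower}, every
deterministic algorithm has worst-case error at least $c^k(k!)^{-a}$, with $c>0$
depending only on $a$ and $s_1$. The best possible worst-case error on this class
is therefore $\exp(-ak\log k+O(k))$, and Algorithm~\ref{alg:main} attains it.
\end{example}

\section{Conclusions and outlook}
When an NEP is accessible only through products $M(\lambda)v$, the optimal order
for $p$ simple eigenvalues is $\tau_n^{1/p}$, in the sense of
Corollary~\ref{cor:opt}. A least-change update of the matrix function attains
this order and, given a norm bound, converges globally for every Jordan
structure. The same update satisfies a dimension-independent bound when the
initial model is accurate.

The optimal order at a multiple eigenvalue remains open, and \eqref{eq:t} gives
only a lower bound for it. Our barrier does not cover algorithms that also use
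adjoint products, derivatives or linear solves, nor special classes such as
Hermitian problems. Finally, all results concern exact arithmetic, and we report
no numerical experiments. A practical implementation would require an efficient
approximate version of the selection step and a study of rounding errors.

\end{document}
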